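# Max-Policy Iteration, Rounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm **Max+Val** of Monniaux and Seidl solves monotone systems of equations over the integers or the floating-point numbers by *max*-policy iteration, evaluating each policy by descending value iteration. When operators round, it still terminates, but it may miss the least solution. We ask what rounding does to its result and to its running time.

For bounded systems with arbitrary monotone operators, we prove that the result never exceeds the least solution of any concave relaxation, real-valued or polyhedral. For affine floating-point systems, this yields an enclosure in which rounding errors do not accumulate over the iterations.

The running time is far more sensitive. There are 90 affine equations over IEEE doubles which contract with factor $1/2$ in exact arithmetic, but on which value iteration needs $2^{45}$ rounds under every update order. If the floating-point format is part of the input, then for every fixed contraction factor, evaluating one policy is NP-complete, and predicting the result of **Max+Val** is PSPACE-complete.

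**Keywords:** policy iteration · floating-point arithmetic · concave relaxations · complexity

## 1 Introduction

Numerical program invariants can be obtained as solutions of monotone systems of equations, where smaller solutions are better invariants. *Max*-policy iteration solves such a system by repeatedly selecting one argument of each maximum operator and computing the *greatest* solution of what remains. For concave right-hand sides over the reals, and for certain integer systems, it is known to arrive at the *least* solution [9, 10, 11].

Monniaux and Seidl [16] observed that over the integers and the floating-point numbers, the greatest solutions can be found by plain value iteration. Their algorithm **Max+Val** terminates for all monotone operators, including integer division and rounded arithmetic. In their experiments it is about thirty times faster than the variant based on linear programming.

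Operators that round, however, are staircase functions. They are not concave, and they create additional solutions. For such operators, the known results only guarantee that **Max+Val** finds *some* solution after *some* finite time. We therefore ask:

> *How much of the behavior of the exact system survives when **Max+Val** runs on its rounded version?*

One might expect precision to be at risk, since a rounding error can trigger a policy switch, and the subsequent jump to a greatest solution is never undone. One might also expect speed to be safe, at least when the exact system is strongly contracting. We show that it is the other way round.

**Contributions.** We first prove a precision guarantee for bounded systems with arbitrary monotone operators (Section 3). Replace each argument of each maximum by a monotone concave upper bound, real-valued or polyhedral. Then the result of **Max+Val** on the original system is below the *least* solution of the relaxed system. The algorithm need not know the relaxation, so it competes with all of them at once.

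We then turn to value iteration (Section 4). A proof of geometric convergence was left to future work in [16], with the aim of explaining the observed speed by spectral arguments. We give such a proof for exact arithmetic. We also bound the number of floating-point rounds for contracting systems with non-negative constants, in the absence of underflow and overflow.

Our main negative results show that once negative constants are admitted, contraction gives no polynomial bound at all (Sections 5 and 6). Fix any $\lambda\in(0,1)$, and consider affine floating-point systems in which the coefficients of every expression sum to at most $\lambda$. The precision $p$ and the exponent range may grow with the system.

- Value iteration may take $\Omega(2^p)$ rounds on a system with $O(p)$ unknowns.
- Comparing the greatest solution of a system without maxima with a threshold is NP-complete. So no other method computes it in polynomial time, unless $\mathsf P=\mathsf{NP}$.
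- **Max+Val** may visit exponentially many policies, and comparing its result with a threshold is PSPACE-complete.

All three results rest on one observation: rounded affine equations can copy an integer exactly, although in exact arithmetic their output would hardly depend on their input.

## 2 Systems of equations with rounding

Let $\mathbb D$ be $\mathbb Z$, $\mathbb R$, or a set of floating-point numbers, extended with $-\infty$. As in [16], a *system* $\Sigma$ consists of finitely many equations
$$x=\bigvee_{j\in J_x}e_{x,j}\qquad(x\in X),$$
where $\vee$ denotes maximum and $\wedge$ minimum. The finitely many $e_{x,j}$ are the *choices* of $x$. The choice $e_{x,0}$ is $-\infty$ and is omitted in examples. Every other choice is monotone and *strict*, i.e., it evaluates to $-\infty$ if one of its unknowns does. We write $e(\rho)$ for the value of $e$ under the valuation $\rho$.

All systems in this paper are *bounded*: no choice ever exceeds some finite constant $M\in\mathbb D$. A valuation is a *pre-solution* if it satisfies all equations with $\le$, and a *post-solution* if it satisfies them with $\ge$. By the Knaster–Tarski theorem, there is a least solution $\operatorname{lfp}\Sigma$, which is below every post-solution. There is also a greatest solution, which is above every pre-solution.

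A *policy* $\pi$ selects one choice for each unknown, giving the system $\Sigma^\pi$ of equations $x=e_{x,\pi(x)}$. *Max*-policy iteration starts with $\pi_0\equiv0$ and $\rho_0\equiv-\infty$, and proceeds as follows.

- It computes $\rho'_{t+1}(x)=\bigvee_j e_{x,j}(\rho_t)$, and stops if $\rho'_{t+1}=\rho_t$.
- Otherwise, it *switches* each $x$ with $\rho'_{t+1}(x)>\rho_t(x)$ to the first choice attaining the maximum. All other unknowns keep their choices. This gives $\pi_{t+1}$.
- It lets $\rho_{t+1}$ be the greatest solution of the *max-iterate* $\Sigma^{\pi_{t+1}}$.

Since $\rho_t$ is a pre-solution of $\Sigma^{\pi_{t+1}}$, we have
$$\rho_t\le\rho'_{t+1}\le\rho_{t+1}.\tag{1}$$
Hence no policy repeats, and the iteration stops with a solution, which we denote by $\operatorname{res}\Sigma$. It also follows from (1) that $\rho_t$ and, for $t\ge1$, $\rho'_t$ are finite exactly on $X_t=\{x\mid\pi_t(x)\ne0\}$.

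**Max+Val** computes $\rho_t$ by *value iteration*. It starts with $M$ on $X_t$ and $-\infty$ elsewhere, and repeatedly replaces the values of some unknowns by the values of their right-hand sides. The valuations decrease and stay above $\rho_t$. A *round* updates each unknown at least once.

As a running example, consider the integer equation
$$x=c\vee\bigl(100\wedge(\lfloor x/2\rfloor+1)\bigr).\tag{2}$$
For $c=0$, the least solution is $1$. The algorithm, however, switches to the last choice, descends from $100$, and returns $2$. For $c=1$, this switch does not happen, and the result is $1$. So the result need be neither least nor monotone in the precondition.

**Floating-point systems.** We use binary floating-point numbers with $p$-bit significands and exponents of absolute value at most $E$. Each operation is rounded to the nearest finite number, with any rule for ties. In complexity statements, $p$ and $E$ are given in unary as part of the input.

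A system is *affine* if each choice is a minimum of affine expressions, one of them a constant. Affine expressions are built from unknowns and finite constants by addition and by multiplication with positive constants. The system is *$\lambda$-contractive* if, after multiplying out, the coefficients of the unknowns in each affine expression sum to at most $\lambda<1$. In exact arithmetic, its right-hand sides then define a contraction with factor $\lambda$ in the maximum norm.

## 3 The precision of Max+Val

A *concave relaxation* of $\Sigma$ is a bounded system $\Gamma$ over the reals, with equations $x=\bigvee_{j\in J_x}g_{x,j}$, such that for all $x$ and all $j\ne0$:

1. $g_{x,j}$ is a monotone and strict function of the unknowns occurring in $e_{x,j}$.
2. On finite arguments, $g_{x,j}$ is concave, and either real-valued or *polyhedral*. The latter means that it is a finite minimum of affine functions on a polyhedron, and $-\infty$ outside.
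3. $e_{x,j}(\rho_t)\le g_{x,j}(\rho_t)$ for all valuations $\rho_t$ of the iteration on $\Sigma$.

The last condition holds in particular if $e_{x,j}\le g_{x,j}$ everywhere. For instance, dropping the floor in (2) gives a concave relaxation. For $c\in\{0,1\}$, its least solution is $2$.

The iteration on $\Sigma$ may visit policies which the iteration on $\Gamma$ never considers. For an arbitrary policy, the greatest solution can lie far above $\operatorname{lfp}\Gamma$, as the choice $M\wedge x$ for $x$ shows. We prove that such policies are never reached.

**Theorem 1.** *For every bounded system $\Sigma$ and every concave relaxation $\Gamma$ of $\Sigma$,*
$$\operatorname{lfp}\Sigma\le\operatorname{res}\Sigma\le\operatorname{lfp}\Gamma .$$

*Proof.* The first inequality holds because $\operatorname{res}\Sigma$ is a solution. Let $\gamma=\operatorname{lfp}\Gamma$. For each pair $(x,j)$ where $g_{x,j}(\gamma)$ is finite, fix a supergradient $a_{x,j}$ of $g_{x,j}$ at $\gamma$. It exists because $g_{x,j}$ is real-valued or polyhedral [18, Theorems 23.4 and 23.10], and it is non-negative by monotonicity. As $g_{x,j}(\gamma)\le\gamma(x)$, we get
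$$e_{x,j}(\rho_t)\le\gamma(x)+a_{x,j}\cdot(\rho_t-\gamma)\tag{3}$$
whenever $\rho_t$ is finite on the unknowns of $e_{x,j}$. The scalar product ranges over these unknowns.

Let $A_t$ be the $X_t\times X_t$ matrix with rows $a_{x,\pi_t(x)}$, padded with zeros. We prove by induction that $A_t$ is well defined, that its spectral radius is less than $1$, and that $\rho_t\le\gamma$. For $t=0$, the matrix is empty and there is nothing to show.

Assume the claims for $t$. Let $x\in X_{t+1}$ and $j=\pi_{t+1}(x)$. The value $e_{x,j}(\rho_t)=\rho'_{t+1}(x)$ is finite, so all unknowns of $e_{x,j}$ lie in $X_t$. Moreover,
$$\gamma(x)\ge g_{x,j}(\gamma)\ge g_{x,j}(\rho_t)\ge e_{x,j}(\rho_t)>-\infty .$$
Thus $A_{t+1}$ is well defined, and its columns outside $X_t$ are zero. Let $d=\gamma-\rho_t\ge0$ on $X_t$. For $x\in X_t$, (3) and (1) give
$$a_{x,\pi_{t+1}(x)}\cdot d\le\gamma(x)-\rho'_{t+1}(x)\le d(x),\tag{4}$$
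and the last inequality is strict if $x$ has just been switched.

The spectral radius of $A_{t+1}$ is the largest spectral radius of a diagonal block $B$ belonging to a strongly connected component $K$ of its graph. Components outside $X_t$ have the block $0$, so let $K\subseteq X_t$.

- If no unknown of $K$ has just been switched, then $B$ is a principal submatrix of the non-negative matrix $A_t$. Its spectral radius is therefore less than $1$.
- Otherwise, the Perron–Frobenius theorem provides a strictly positive vector $v$ with $v^\top B=r\,v^\top$, where $r$ is the spectral radius of $B$. By (4), $B\,d|_K\le d|_K$, with strict inequality in some row. Hence $r\,v^\top d|_K<v^\top d|_K$. Since $v^\top d|_K\ge0$, this forces $r<1$.

Finally, let $w=\rho_{t+1}-\gamma$ on $X_{t+1}$. As $\rho_{t+1}$ solves $\Sigma^{\pi_{t+1}}$, (3) yields $w\le A_{t+1}w$. Therefore $w\le A_{t+1}^k w$ for all $k$. The right-hand side tends to $0$, so $\rho_{t+1}\le\gamma$. ∎

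The proof does not require the rounded and the relaxed system to agree on which switches are profitable. It only uses that each switch is a strict improvement for $\Sigma$. For the integers, we obtain:

**Corollary 1.** *Let $\Sigma$ be a bounded integer system whose choices use addition, minimum, multiplication with positive constants, and floor division by positive constants. Then $\operatorname{res}\Sigma$ is below the least solution of the same system over the reals with exact division.* ∎

Likewise, suppose that the choices are optimal values of integer linear programs, capped by $M$, whose right-hand sides are unknowns or constants. This is the situation in template analysis of integer programs. Dropping integrality gives a polyhedral relaxation. Thus the integer iteration is never less precise than the best invariant of the corresponding rational analysis.

For an affine floating-point system $\Sigma$ and a real number $\varepsilon$, let $\Sigma_\varepsilon$ be the system over the reals in which each choice is evaluated exactly and then increased by $\varepsilon$.

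**Corollary 2.** *If all choices of a bounded affine floating-point system $\Sigma$ are evaluated with absolute error at most $\varepsilon$ at the valuations $\rho_t$, then*
$$\operatorname{lfp}\Sigma_{-\varepsilon}\le\operatorname{res}\Sigma\le\operatorname{lfp}\Sigma_{\varepsilon}.$$

*Proof.* The valuation $\operatorname{res}\Sigma$ is a post-solution of $\Sigma_{-\varepsilon}$, and $\Sigma_\varepsilon$ is a concave relaxation of $\Sigma$. ∎

Here $\varepsilon$ is the error of a *single* evaluation. It does not grow with the number of rounds or policies, and no contractivity is assumed.

Concavity cannot be dropped from Theorem 1, even for $\Gamma=\Sigma$. Let $\omega:\mathbb R\to\mathbb R$ be *any* monotone function that is not concave. There are $a<b<c$ such that at $b$, the function lies strictly below its chord over $[a,c]$. By monotonicity, this chord has a positive slope $\alpha$. Lowering it slightly gives a line $\alpha x+\beta$ which is strictly below $\omega$ at $a$ and $c$, and above $\omega$ at $b$. Then $x=a\vee(c\wedge(\omega(x)-\beta)/\alpha)$ has the post-solution $b$, but the iteration returns $c$.

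## 4 Convergence of value iteration

We now consider a single *max*-iterate of an affine system, restricted to the unknowns on which its greatest solution $\rho$ is finite. By monotonicity, $k$ rounds of value iteration get at least as close to $\rho$ as $k$ simultaneous updates of all unknowns. Let $\sigma_k$ denote the result of the latter.

**Lemma 1.** *In exact arithmetic, $\sigma_k$ converges geometrically to $\rho$.*

*Proof.* Write the equations as $x=\bigwedge_i(a_{x,i}\cdot\sigma+b_{x,i})$. The valuation $\rho$ maximizes $\sum_x\sigma(x)$ subject to all constraints $\sigma(x)\le a_{x,i}\cdot\sigma+b_{x,i}$. Linear programming duality provides multipliers $\mu_{x,i}\ge0$, vanishing on the constraints that are not tight at $\rho$, such that $v(x)=\sum_i\mu_{x,i}$ satisfies $v=\mathbf 1+\sum_{x,i}\mu_{x,i}a_{x,i}$. In particular, $v\ge\mathbf 1$. Since $\sigma_k\ge\rho$,
$$v\cdot(\sigma_{k+1}-\rho)\le\sum_{x,i}\mu_{x,i}\,a_{x,i}\cdot(\sigma_k-\rho)=(v-\mathbf 1)\cdot(\sigma_k-\rho)\le\Bigl(1-\frac1{\max v}\Bigr)\,v\cdot(\sigma_k-\rho).\qquad∎$$

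In floating-point, **Max+Val** must reach $\rho$ *exactly*. If there is no cancellation, contraction suffices for this.

**Theorem 2.** *Consider a $\lambda$-contractive floating-point max-iterate with $N$ unknowns, non-negative constants, and at most $D\ge1$ operations per affine expression. Assume that $\rho\ge m>0$, and that evaluation neither underflows nor overflows on valuations between $\rho$ and $M$. Let*
$$k=\left\lceil\frac{p+\log_2(M/m)}{\log_2(1/\lambda)}\right\rceil .$$
*If $kD\le2^p$, then value iteration terminates within $O(NDk)$ rounds.*

*Proof.* Let $u=2^{-p}$, and let $F$ and $G$ be the rounded and the exact map of the right-hand sides. All operands are non-negative, so $(1-u)^DG\le F\le(1+u)^DG$ between $\rho$ and $M$. Also, $G(c\sigma)\le c\,G(\sigma)$ for $c\ge1$, and $G(c\sigma)\ge c\,G(\sigma)$ for $0\le c\le1$. By induction,
$$\sigma_k\le(1+u)^{kD}G^k(M)\qquad\text{and}\qquad\rho\ge(1-u)^{kD}G^k(\rho).$$
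Contraction gives $G^k(M)\le G^k(\rho)+\lambda^kM\le G^k(\rho)+u\rho$. Since $kDu\le1$, we conclude that $\sigma_k\le(1+O(kDu))\,\rho$. Floating-point numbers above $\rho(x)$ are at least $u\rho(x)$ apart. So after $k$ rounds, each unknown can change only $O(kD)$ more times. Every round before stabilization changes some unknown. ∎

## 5 Counting in floating-point

We now show that Theorem 2 fails exponentially when negative constants are allowed. We design our systems over the integers and then translate them.

A *ceiling system with parameters $n,k\ge1$* is an integer system in which each choice other than $-\infty$ is a constant $c$ or has the form
$$c\wedge\lceil a\,y+a'y'+b\rceil .\tag{5}$$
Here $c$ is an integer, and $a,a',b$ are multiples of $2^{-k}$ with $a,a'\ge0$, $a+a'\le2$ and $|b|,|c|\le2^n$. Terms with coefficient $0$ are omitted. We also require that all finite values of the valuations $\rho_t$ lie in $[-2^n,2^n]$.

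Let $C=3\cdot2^{p-2}$, and assign to each unknown $x$ a *scale* $h_x$, which is a power of two. The *code* of the integer value $q$ of $x$ is $h_x(C+q)$, and the code of $-\infty$ is $-\infty$. The floating-point numbers in $[2^{p-1}h_x,2^ph_x]$ are exactly the codes of the integers $q$ with $|q|\le2^{p-2}$.

From a ceiling system $\Sigma$, we obtain an affine floating-point system $\hat\Sigma$ as follows. In each choice of $x$, we replace $c$ with its code, and the ceiling in (5) with
$$\Bigl(\bigl(\tfrac{ah_x}{h_y}\,(y-h_yC)+\tfrac{a'h_x}{h_{y'}}\,(y'-h_{y'}C)\bigr)+h_x(b+\theta)\Bigr)+h_xC,\tag{6}$$
where $\theta=\tfrac12-2^{-k-1}$. The bound $M$ is the largest code of $2^n$. We assume an exponent range large enough for all these numbers. Some $E=O(p+\max_x|\log h_x|)$ suffices.

**Lemma 2.** *Let $p\ge n+k+3$.*

1. *On codes of valuations with finite values in $[-2^n,2^n]$, each choice of $\hat\Sigma$ evaluates to the code of the corresponding choice of $\Sigma$.*
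2. *The iterations on $\Sigma$ and $\hat\Sigma$ visit the same policies, and the valuations for $\hat\Sigma$ are the codes of those for $\Sigma$.*

*Proof.* Arguments $-\infty$ are handled by strictness. For finite arguments, the two subtractions in (6) are exact. The two products, the constant $h_x(b+\theta)$ and the two inner sums are multiples of $2^{-k-1}h_x$ of absolute value at most $2^{n+2}h_x$. They are therefore representable.

Only the last addition rounds. Its exact value is $h_x(C+\tau+\theta)$, where $\tau$ is the argument of the ceiling and $|\tau+\theta|\le2^{n+2}\le2^{p-2}$. As $\tau$ is a multiple of $2^{-k}$, we have $|\tau+\theta-\lceil\tau\rceil|<1/2$. The result is thus the code of $\lceil\tau\rceil$.

For the second claim, assume that the iterations correspond up to step $t$. By the first claim, they either both stop or select the same policy $\pi_{t+1}$. In the latter case, the code of $\rho_{t+1}$ solves $\hat\Sigma^{\pi_{t+1}}$. On $X_{t+1}$, the greatest solution of that system thus lies between the code of $\rho_{t+1}$ and the code of $2^n$. So it is the code of an integer solution, which can only be $\rho_{t+1}$. ∎

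The lemma remains true if each expression is evaluated exactly and rounded once. It also holds for upward rounding with $\theta=0$, and for downward rounding with $\theta=1-2^{-k}$.

The scales do not affect the iteration, but they do affect the coefficients in (6). We can therefore make $\hat\Sigma$ contractive, provided that every cycle of dependencies contains sufficiently small coefficients. The following operator lets an argument with a small coefficient decide the outcome. For $0<\delta<1$, let
$$\alpha\triangleleft\beta=\lceil(1-\delta)\,\alpha+\delta\,\beta\rceil .$$
However small $\delta$ is, we have
$$\alpha\triangleleft\beta=\lceil\beta\rceil\qquad\text{whenever }\ \lceil\beta\rceil-1\le\alpha\le\lceil\beta\rceil .\tag{7}$$

**Theorem 3.** *Let $\ell\ge2$ be an integer and $n=p-2\ell-4\ge1$. For some $E=O(\ell p)$, there is a $2^{1-\ell}$-contractive affine floating-point system with $2n$ unknowns such that value iteration on its second max-iterate must update one unknown at least $2^n$ times, whatever the order of updates.*

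*Proof.* Let $\eta=2^{-\ell}$ and $\delta=\eta^2$. Writing $u_0$ for the constant $0$, consider the system
$$\begin{aligned}
u_i&=(1-2^i)\vee\bigl(2^n\wedge(2u_{i-1}\triangleleft(v_i-1))\bigr)&&(1\le i\le n)\\
v_i&=-2^i\vee\bigl(2^n\wedge(u_i\triangleleft v_{i+1}/2)\bigr)&&(1\le i<n)\\
v_n&=-2^n\vee(2^n\wedge u_n).
\end{aligned}$$

*The policies.* The policy $\pi_1$ selects the constants. At $\rho_1$, the argument of the ceiling for $u_i$ is $2-2^i-3\delta>1-2^i$. For $v_i$ with $i<n$, it is $1-2^i-\delta>-2^i$. Also $\rho_1(u_n)>\rho_1(v_n)$. Thus $\pi_2$ selects all non-constant choices.

The zero valuation solves $\Sigma^{\pi_2}$, and we claim that it is the greatest solution. Every finite solution has $v_n\le u_n$. Suppose that $v_i\le u_i$. If $u_i>2u_{i-1}$, then both arguments of $\triangleleft$ in the equation for $u_i$ would be at most $u_i-1$, which is impossible. Hence $v_i\le u_i\le2u_{i-1}$. For $i\ge2$, the equation for $v_{i-1}$ then gives $v_{i-1}\le u_{i-1}$. By downward induction, $v_i\le u_i\le2u_{i-1}$ for all $i$. As $u_0=0$, no value is positive.

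So $\rho_2=0$, and the iteration stops there. In particular, we have a ceiling system with parameters $n$ and $k=2\ell+1$, and Lemma 2 applies.

*Contractivity.* Take $h_{u_i}=(\eta/2)^i$ and $h_{v_i}=\eta\,(\eta/2)^i$. The coefficients in (6) become $(1-\delta)\eta$ or $\eta$. Each expression has at most two of them, so $\hat\Sigma$ is $2\eta$-contractive.

*The number of updates.* For $1\le z\le2^n$, let $q_i=\lceil z/2^{n-i}\rceil$, and define the valuation $S_z$ by
$$S_z(v_i)=q_i,\qquad S_z(u_i)=q_i-1 .$$
This is consistent with $u_0=0$, and $S_z$ is monotone in $z$. From $q_{i-1}=\lceil q_i/2\rceil$ we get $2(q_{i-1}-1)\in\{q_i-2,\,q_i-1\}$. By (7),
$$2(q_{i-1}-1)\triangleleft(q_i-1)=q_i-1\qquad\text{and}\qquad(q_i-1)\triangleleft q_{i+1}/2=q_i .$$
Thus $S_z$ satisfies every equation of $\Sigma^{\pi_2}$ except that for $v_n$, whose right-hand side evaluates to $z-1$.

Now assume that the current floating-point valuation is above the code of $S_z$. By monotonicity and Lemma 2, updates of unknowns other than $v_n$ preserve this property. If $z\ge2$, a step which updates $v_n$ leaves the valuation above the code of $S_{z-1}$. Value iteration starts above the code of $S_{2^n}$. As long as $v_n$ has been updated fewer than $2^n$ times, it is therefore above the code of $S_1$ and has not reached the code of $0$. ∎

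For IEEE doubles, we take $p=53$, $\ell=2$ and $n=45$. The smallest scale is $2^{-137}$, and $M<2^{50}$, so the exponent range suffices.

**Corollary 3.** *There is a $\frac12$-contractive affine system with $90$ unknowns over IEEE doubles on which **Max+Val** updates one unknown at least $2^{45}$ times.* ∎

In exact arithmetic, $187$ rounds on the same *max*-iterate bring every unknown within $2^{-137}$ of the exact limit. The bound of Theorem 3 is close to the worst possible, since value iteration can change each unknown only $O(E\,2^p)$ times.

## 6 Predicting the result

One could hope to avoid the counter by replacing value iteration with a better method that returns the same valuations. In this section we rule this out, under the usual complexity assumptions.

Write $s_j$ for bit $j$ of an integer $s\in[0,2^n)$. Let $\mathcal M\subseteq\{0,\dots,n-1\}$, and call $\beta\in\{0,1\}^{\mathcal M}$ a *memory*. A *test* is a circuit of binary AND and OR gates whose inputs are predicates of the forms
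$$s_j=0,\qquad s_j=1,\qquad s_j=\beta_j\quad(j\in\mathcal M).$$
It defines a predicate $V(s,\beta)$. We require that $V(0,\beta)$ always holds, and that for each $j\in\mathcal M$, the input $s_j=\beta_j$ is connected to the output. By De Morgan's laws, a test can contain an arbitrary Boolean circuit in the bits of $s$, at the cost of a constant factor in size.

**Lemma 3.** *Fix $\lambda\in(0,1)$. From a test with $g$ gates, one can construct in polynomial time a $\lambda$-contractive affine floating-point system with $N=O(n+g)$ unknowns and $p,E=O(N)$, on which **Max+Val**, after at most $N$ initial steps, executes*
$$\begin{array}{l}
\beta:=0;\\
\textbf{repeat}\quad z:=\max\{s\in[0,2^n)\mid V(s,\beta)\};\quad\beta:=(z_j)_{j\in\mathcal M}\\
\textbf{until}\ \beta\text{ is unchanged.}
\end{array}$$
*Each pass corresponds to one max-iterate, whose greatest solution holds the code of $z$ in a designated unknown.*

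*Proof.* We construct a ceiling system with an unknown $z$. All ceilings in the equations for the other unknowns are capped by $2^n$. We leave these caps implicit, as they do not affect the values computed below. The parameter $\delta$ of $\triangleleft$ is chosen at the end.

*Copying $z$.* Writing $w_0$ for $0$ and $s$ for $w_n$, let
$$w_i=2w_{i-1}\triangleleft\bigl((z+1)/2^{n-i}-1\bigr)\qquad(1\le i\le n).$$
Let $0\le z<2^n$ and $q_i=\lfloor z/2^{n-i}\rfloor$. The second argument has ceiling $q_i$, and $2q_{i-1}\in\{q_i-1,q_i\}$. By (7) and induction, $w_i=q_i$. Thus $s=z$, although $z$ occurs only with coefficients at most $\delta$. For $z=-1$, all $w_i$ equal $\lceil-\delta\rceil=0$, so $s=0$.

*Reading bits.* An unknown *signals* a predicate if it equals $s+1$ when the predicate holds, and $s$ otherwise. For $0\le j<n$ and $b\in\{0,1\}$, let $K=2^{j+1}$ and
$$r_{j,b}=\Bigl\lceil\frac{s+b2^j+1}{K}\Bigr\rceil,\qquad l_{j,b}=\Bigl\lceil\Bigl(1-\frac1K\Bigr)s+r_{j,b}-\frac{b+1}2\Bigr\rceil .$$
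Let $R=(s+b2^j)\bmod K$. Then $r_{j,b}=(s+b2^j-R)/K+1$, so the argument of the second ceiling is $s+\frac12-R/K$. We have $R<K/2$ exactly if $s_j=b$. Hence $l_{j,b}$ signals $s_j=b$.

*Memory and gates.* For $j\in\mathcal M$, let
$$m_j=l_{j,0}\vee l_{j,1}.$$
We store the memory in the policy: $\beta_j=b$ means that the choice $l_{j,b}$ is selected. In the corresponding *max*-iterate, $m_j$ signals $s_j=\beta_j$.

If $y$ and $y'$ signal two predicates, then $\lceil(y+y')/2\rceil$ signals their disjunction, and $\lceil(y+y'-1)/2\rceil$ their conjunction. With one unknown per gate, we obtain an unknown $o$ which signals $V(s,\beta)$. We discard all unknowns on which $o$ does not depend, and close the loop by
$$z=-1\vee\bigl((2^n-1)\wedge(o-1)\bigr).\tag{8}$$
Without (8), the dependencies are acyclic.

*The initial steps.* First, $z$ is switched to the constant $-1$. The other unknowns then become finite along the dependency order, taking the values that belong to $s=0$. The unknowns $l_{j,0}$ and $l_{j,1}$ become finite in the same step, with values $1$ and $0$. So $m_j$ selects $l_{j,0}$, and $\beta=0$. The unknown $o$ becomes finite last, with value $1$. Since $o-1=0>-1$, the unknown $z$ is then switched to its last choice.

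*The loop.* From now on, the policy is determined by $\beta$. A solution of the *max*-iterate with $z\ge0$ is determined by $z$, and it has $s=z$. A value $z\in[0,2^n)$ satisfies $z=(2^n-1)\wedge(o-1)$ exactly if $V(z,\beta)$ holds. As $z=0$ qualifies, the greatest solution has $z=\max\{s\mid V(s,\beta)\}$.

At this solution, only the unknowns $m_j$ can be switched, and $m_j$ is switched exactly if $\beta_j\ne z_j$. This is the claimed loop. All finite values encountered lie in $[-1,2^n]$.

*Contractivity.* Let $\eta$ be the largest power of two with $3\eta\le\lambda$. Number the unknowns $x_1,\dots,x_N$ in dependency order, with $x_N=z$. Take $h_{x_i}=\eta^i$ and $\delta=\eta^N$. In (6), the coefficients of earlier unknowns are multiplied by at most $\eta$, so they sum to at most $2\eta$. The only other occurrences are those of $z$ in the equations for the $w_i$. Their coefficients become at most $\delta\eta^{1-N}=\eta$. Hence $\hat\Sigma$ is $\lambda$-contractive. Lemma 2 applies with $k=n+N\log_2(1/\eta)$ and $p=n+k+3$. ∎

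**Theorem 4.** *Fix $\lambda\in(0,1)$. For $\lambda$-contractive affine floating-point systems, with $p$ and $E$ given in unary, the following holds.*

1. *Given a system without maxima, an unknown $x$ and a number $c$, it is NP-complete to decide whether the greatest solution has $x\ge c$. Hardness already holds for max-iterates which **Max+Val** reaches within linearly many steps.*
2. *Given a system $\Sigma$, an unknown $x$ and a number $c$, it is PSPACE-complete to decide whether $(\operatorname{res}\Sigma)(x)\ge c$.*
3. *There are systems with $N$ unknowns and $p,E=O(N)$ on which **Max+Val** visits $2^{\Omega(N)}$ policies.*

*Proof.* (1) For membership, guess a solution with $x\ge c$. For hardness, let $\varphi$ be a Boolean formula in the bits of $s$. Apply Lemma 3 with $\mathcal M=\emptyset$ to the test "$s=0$ or $\varphi(s)$". The single pass of the loop belongs to the policy selecting all non-constant choices. Its greatest solution encodes some $z\ge1$ exactly if $\varphi$ has a non-zero model, which is NP-hard to decide.

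(2) For membership, run the algorithm. It stores one policy and a constant number of valuations.

For hardness, we start from a circuit $f:\{0,1\}^d\to\{0,1\}^d$. We ask whether the leading bit of $f^T(0)$ is $1$, where $T=2^d-1$. This question is PSPACE-hard. Indeed, let $f$ be the step function of a halting polynomial-space machine. Encode configurations so that the initial one is $0$ and the leading bit indicates acceptance, and let $f$ fix halting configurations. The machine repeats no configuration before halting, so it halts within $T$ steps.

Let $n=5d$, and split $s$ into $d$-bit fields $(t,c_1,t_1,c_0,t_0)$, most significant first. We call $t$ the *clock*, and $(c_i,t_i)$ *register* $i$ with *stamp* $t_i$. The set $\mathcal M$ consists of the bits of both registers. Let $V(s,\beta)$ hold if $s=0$, or if for some $i\in\{0,1\}$:

- $t\ge1$, $\ t\equiv i\pmod 2$, $\ t_i=t$, $\ t_{1-i}=t-1$, and $c_i=f(c_{1-i})$; and
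- $s$ agrees with $\beta$ on register $1-i$.

This is a test whose size is linear in $d$ plus the size of $f$.

Let $s^{(0)}=0$. For $1\le t\le T$, let $s^{(t)}$ have clock $t$, contents $(f^t(0),t)$ in register $t\bmod2$, and contents $(f^{t-1}(0),t-1)$ in the other register.

A non-zero $s$ with $V(s,\beta)$ is determined by the register that it shares with $\beta$. The stamp of that register must be less than $T$ and have the parity of the register's index. If $\beta$ holds the registers of $s^{(0)}$, the only such $s$ is therefore $s^{(1)}$. If $\beta$ holds the registers of $s^{(t)}$ with $t\ge1$, they are $s^{(t)}$ and, provided that $t<T$, the larger number $s^{(t+1)}$.

Each new value of $z$ brings a new stamp and thus changes the memory. The loop of Lemma 3 hence produces
$$z=s^{(1)},\,s^{(2)},\,\dots,\,s^{(T)},\,s^{(T)}$$
and stops. As $T$ is odd, the field $c_1$ of $s^{(T)}$ is $f^T(0)$. Its leading bit is $1$ exactly if $s^{(T)}\ge(2T+1)\,2^{4d-1}$. We take the code of this number as the threshold $c$.

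(3) Let $f$ be the identity. Then $N=O(d)$, and the loop makes $2^d$ passes. ∎

For comparison, deciding $(\operatorname{lfp}\Sigma)(x)\ge c$ is in coNP, since a solution with $x<c$ refutes it. Unless $\mathsf{NP}=\mathsf{PSPACE}$, the solution returned by **Max+Val** is thus harder to predict than the least solution which it approximates. This is consistent with Corollary 2: the simulated computation takes place within the rounding errors.

## 7 Related Work

*Max*-policy iteration for program analysis is due to Gawlitza and Seidl. They proved that it finds least solutions for classes of integer systems [9], for affine rational systems [10], and for order-concave systems [11]. In these results, including those on convex relaxations, the algorithm runs on the well-behaved system itself. In Theorem 1 it runs on an arbitrary monotone system, and only the bound is concave. Karpenkov et al. [14] point out that integer semantics breaks concavity, and with it the guarantee of leastness. Monniaux and Seidl [16] prove termination without concavity. We know of no earlier bound on the result in that setting. The spectral invariant in our proof is modeled on the classical fact that policy improvement preserves properness in stochastic shortest path problems [3]. Lemma 1 is a routine use of duality.

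In exact arithmetic, policy iteration can take exponentially many steps [6, 8]. Fearnley and Savani [7] proved it PSPACE-complete to predict which optimal *strategy* is returned. We borrow from them the reduction from circuit iteration and the use of two alternating registers. For turn-based stochastic games with a fixed discount factor, however, exact strategy iteration is strongly polynomial [12]. Theorem 4 concerns the returned *values*, and it holds for every fixed contraction factor. The complexity of exact value iteration with a given horizon is studied in [2].

It is known that rounding to integers makes monotone linear constraints NP-hard, by work of Lagarias [15] and, for bound propagation, of Bordeaux et al. [4]. Extremal fixpoints are NP-hard already for one-dimensional monotone functions given by circuits [5]. Reachability in linear dynamical systems with rounding is studied in [1]. What Theorems 3 and 4 add is hardness for monotonically descending iterations whose exact counterparts are arbitrarily strong contractions.

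Rounding to an integer by adding a large constant, as in (6), is a standard technique [17]. The equations for the $w_i$ imitate a successive-approximation converter. Iterating until a floating-point fixpoint is reached also occurs in probabilistic model checking [13]. There, the constants are non-negative, as in Theorem 2.

## 8 Conclusion

Rounding affects the precision and the cost of **Max+Val** very differently. On bounded systems, the algorithm is at least as precise as every real-valued or polyhedral concave relaxation. Its floating-point errors are covered by perturbing each choice by the error of a single evaluation. Its running time, in contrast, is not controlled by the contraction factor of the exact system. Both the inner and the outer iteration can take exponentially many steps, and predicting the result is PSPACE-complete when the format is part of the input.

Our hard systems rely on cancellation and on carefully aligned rounding thresholds, so they do not contradict the good performance reported in [16]. They do show that a general explanation of this performance must use more than spectral information. We leave open whether a small random perturbation of the coefficients and constants restores a polynomial number of rounds for contractive systems.
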